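# Decentralized Gradient Descent with Local Updates Needs No Spectral Gap under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Decentralized Gradient Descent (DGD) with $K$ additional local updates when the local losses have a common minimizer. For linear regression with condition number $L/\mu$ and second-order heterogeneity $\delta$, Wu, Li and Sun obtained the communication complexity $\tilde{\mathcal O}\big(\frac{L}{\mu(K+1)}+\frac{\delta^2}{\mu^2(1-\rho)}\big)$. On a ring of $m$ agents, $1/(1-\rho)$ is of order $m^2$. We show that on large networks this factor is needed only for rare arrangements of the data. Fix any datasets, assign them to the nodes in random order, and put $q=1+\delta/\mu$. If $m$ exceeds $q$ by a logarithmic factor, then on every connected regular graph local DGD reaches accuracy $\varepsilon$ in
$$\mathcal O\Big(\frac{L}{\mu(K+1)}\log\frac1\varepsilon+q^2\log^3\frac q\varepsilon\Big)$$
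rounds. The bound involves neither the spectral gap, the number of agents nor the dimension. It is tight up to constants on the ring, and the factor $q^2$ is needed even with a central server. For smaller $m$ we replace $\frac1{1-\rho}$ by $1+\frac1{m(1-\rho)}$, again with a matching lower bound up to logarithms. We also give gap-free rates for nonquadratic convex losses, and prove that gradient tracking can need exponentially more rounds than DGD.

## I. Introduction

Let $m$ agents, connected by a fixed network, solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1m\sum_{j=1}^m f_j(x),\tag{1}$$
where each agent knows one loss $f_j$. We work in the interpolation regime, in which one model fits all the data. There DGD converges exactly with a constant step size.

Wu, Li and Sun [1] asked how much communication local updates can save in this regime. For linear regression, their bound falls to a floor of $\delta^2/(\mu^2(1-\rho))$ rounds as $K$ grows, where $1-\rho$ is the spectral gap. On a large sparse network this floor dominates, and the guaranteed saving disappears.

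A network-independent rate is known when every $f_j$ is strongly convex [2]. As [1] points out, each agent can then solve the problem alone. The case of interest is $\delta\ge\mu$, where individual datasets may leave the model undetermined.

> *When the agents must cooperate, does a sparse network still limit what local updates can achieve?*

The same work conjectures, from upper bounds and experiments, that DGD can outperform Decentralized Gradient Tracking (DGT) on poorly connected networks.

> *Can gradient tracking be provably harmful, and by how much?*

Some condition on the location of the data is unavoidable. If all informative data lie on one half of a ring, every method needs $\Omega(m)$ rounds. We therefore keep the datasets and the graph arbitrary, and consider a uniformly random assignment of datasets to nodes, drawn once. This is the situation when shards are dealt to workers in random order. It also holds, conditionally on the collection of datasets, when agents are sampled independently from a population.

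### A. Summary of contributions

Let $q=1+\delta/\mu$. This summary is for regular graphs; the theorems cover all connected graphs.

- **No network factor (Theorem 1).** For linear regression with $m\gtrsim q\log(q/\varepsilon)$, local DGD needs $\tilde{\mathcal O}\big(\frac{L}{\mu(K+1)}+q^2\big)$ rounds. Even the logarithms are independent of $m$ and $d$. For smaller $m$ there is one more term, $q^2/(m(1-\rho))$.
- **Matching lower bounds (Theorem 2).** All three terms are necessary for local DGD on every network. The factor $\log^3(1/\varepsilon)$ is necessary on the ring.
- **Nonquadratic losses (Theorem 3).** Gap-free rates hold for convex losses with any $\delta$.
- **An exponential separation (Theorem 4).** On rings and tori there is a problem on which local DGD takes $\mathcal O(\log^3m)$ rounds, while local DGT takes $m^{\Omega(1)}$.

### B. Related works

Mitra [3] proved linear convergence of a form of DGD for interpolating least squares, without an explicit rate. For strongly convex local losses with a common minimizer, the analysis in [4] gives $\tilde{\mathcal O}(L/(\mu(1-\rho)))$ rounds. Takezawa, Koloskova and Stich [5] replace the gap by a spectral average in the noise term, but their linearly decaying term retains it.

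Vogels, Hendrikx and Jaggi [6] obtain gap-free rates through an effective number of neighbors, a close relative of the sum in Lemma 1. Their linear rates use strong convexity of the local objectives. Here that curvature must be collected from other agents. Heterogeneity averaged over neighborhoods appears in [7], and concentration of independently sampled local data is used in [8].

Under second-order similarity, corrected and accelerated methods take $\tilde{\mathcal O}(\sqrt{q/(1-\rho)})$ rounds, which is nearly optimal over worst-case problems and networks [9]. Local SGD with a server is analyzed under this assumption in [10].

Our main estimate is a *Lifshitz tail*: low eigenvalues of a Laplacian with a random potential are exponentially rare [11]. For scalar potentials, the corresponding decay $\exp(-cR^{1/3})$ on the line is the Donsker–Varadhan law [12]; see [13] for other graphs. We need noncommuting matrix potentials, sampling without replacement, sharp dependence on $\delta/\mu$, and no dependence on $L$ or $d$.

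Lemma 3 uses the exchangeable pair with which Mackey et al. [14] prove a matrix Bernstein inequality for permutations. We apply it to low-degree random vectors, in the spirit of operator Khintchine inequalities [15]. Lemma 1 is a version of the classical return-probability bound for regular graphs [16].

*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, $J=\mathbf 1\mathbf 1^T/m$, and $e_i$ is a coordinate vector. We write $\operatorname{avg}_j$ for $\frac1m\sum_j$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\mathcal O$ involve only absolute constants.

## II. Preliminaries: DGD/DGT with local updates

A *placement* is a permutation $\pi$ of $\{1,\dots,m\}$, under which node $i$ holds $f_{\pi(i)}$. All probabilities and expectations refer to a uniform $\pi$. Put $\tau=K+1$.

Local DGD starts from $x^i_{0,0}=0$. In round $r$ it performs
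$$x^i_{r,k+1}=x^i_{r,k}-\eta\nabla f_{\pi(i)}(x^i_{r,k})\quad(0\le k<\tau),\qquad x^i_{r+1,0}=\sum_jw_{ij}x^j_{r,\tau}.\tag{2}$$
Local DGT, as in [1], replaces the gradient in (2) by a tracker $y^i_{r,k}$. It starts from $y^i_{0,0}=\nabla f_{\pi(i)}(0)$ and satisfies
$$\begin{aligned}
y^i_{r,k}&=y^i_{r,0}+\nabla f_{\pi(i)}(x^i_{r,k})-\nabla f_{\pi(i)}(x^i_{r,0}),\\
y^i_{r+1,0}&=\sum_jw_{ij}\big(y^j_{r,0}+\nabla f_{\pi(j)}(x^j_{r+1,0})-\nabla f_{\pi(j)}(x^j_{r,0})\big).
\end{aligned}$$

**Assumption 1.** The graph is connected and $m\ge2$. The matrix $W$ is symmetric, stochastic and positive semidefinite. For $i\ne j$, we have $w_{ij}>0$ exactly when $\{i,j\}$ is an edge.

Let $d_{\min}$ be the minimum degree and $w_{\min}$ the smallest edge weight. Define
$$\rho=\|W-J\|,\qquad \Gamma=\frac1{d_{\min}w_{\min}}\ge1 .$$
The constant $\Gamma$ is local and does not measure connectivity. Lazy uniform weights give $\Gamma=2$ on every regular graph, and lazy Metropolis weights give $\Gamma\le2d_{\max}/d_{\min}$. A central server corresponds to $W=J$.

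**Assumption 2.** The $f_j$ are convex and differentiable, with a common minimizer $x^\star$. The average $f$ is $L$-smooth. It is $\mu$-strongly convex on a subspace $V$ that contains $x^\star$ and all values of every $\nabla f_j$.

**Assumption 3.** Each $\nabla(f_j-f)$ is $\delta$-Lipschitz.

The main example is *linear regression*, $f_j(x)=\frac1{2n}\|A_jx-b_j\|^2$, with a consistent system. Put $H_j=A_j^TA_j/n$ and $H=\operatorname{avg}_jH_j$. Then $V$ is the range of $H$, and $x^\star$ is the minimum-norm solution. The constants $L,\mu$ are the extreme nonzero eigenvalues of $H$, and Assumption 3 reads $\|H_j-H\|\le\delta$.

The iterates stay in $V$, so the proofs identify $V$ with $\mathbb R^d$. We measure the error by
$$P^R=\frac1m\sum_i\|x^i_{R,0}-x^\star\|^2 .$$
This equals the potential in [1, Theorem 4] and includes the consensus error.

## III. Main results

### A. Local DGD for linear regression

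With $q=1+\delta/\mu$ and an absolute constant $C_0$, define
$$\Lambda(\ell)=q^2\ell^2\left(\Gamma+\frac{\mathbb 1\{m\le C_0q\ell\}}{m(1-\rho)}\right).$$

**Theorem 1 (Linear regression).** There is an absolute constant $c_0>0$ such that the following hold for linear regression under Assumptions 1–3.

(a) Let $0<\varepsilon\le\frac12$, $\ell=\lceil\log_4(66q/\varepsilon)\rceil$ and $\eta=\min\big\{\frac1{L+\delta},\frac{c_0}{\tau\mu\Lambda(\ell)}\big\}$. Then $\mathbb EP^R\le\varepsilon P^0$ for all
$$R\ge C\Big(\frac{L}{\mu(K+1)}+\Lambda(\ell)\Big)\log\frac1\varepsilon .\tag{3}$$

(b) Let $0<p<1$ and $\ell=\lceil\log_4(33qmd/p)\rceil$. For all but a fraction $p$ of the placements,
$$P^R\le\exp\Big(-\frac R4\min\Big\{\eta\tau\mu,\ \frac{c_0}{\Lambda(\ell)}\Big\}\Big)P^0$$
holds simultaneously for all $R$, all $K$ and all $0<\eta\le1/(L+\delta)$.

**Influence of network connectivity.** On a regular graph with $m>C_0q\ell$, nothing in (3) depends on the graph. The algorithm can therefore finish long before any message crosses the network. Distant agents agree because each neighborhood determines the same $x^\star$.

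**Communication-computation tradeoff.** The bound improves in proportion to $K$ until $K\approx L/(\mu\Lambda)$. This range does not shrink as the network grows. By part (b), the step size $1/(L+\delta)$ works for every $K$, without knowledge of $\mu$ or $\rho$.

**Influence of over-parameterization.** If all $mn$ data rows are linearly independent, then $m\le q$, because $m=\|H^{-1/2}H_jH^{-1/2}\|\le q$ on $V$. In this case the network factor is $\Gamma+\frac1{m(1-\rho)}$. It is $\mathcal O(m)$ on a ring, compared with $m^2$ in [1], and it is $\mathcal O(1)$ on tori of dimension at least two. In all cases, Lemma 1 gives $\Lambda(\ell)\lesssim\Gamma q^3\ell^3$.

### B. Lower bounds

We take $L\gtrsim\delta^2/\mu$, the range in which local updates can improve (3).

**Theorem 2 (Tightness).** There is an absolute $\varepsilon_0>0$ with the following property. Let $m$ be even, $\delta\ge8\mu$ and $L\ge4\delta^2/\mu$. There is a linear regression problem satisfying Assumptions 2–3 for which the following holds. For every $W$ satisfying Assumption 1, every $K$, every $\eta>0$ and every $\varepsilon\le\varepsilon_0$, local DGD can have $\mathbb EP^R\le\varepsilon P^0$ only if:

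1. $R\gtrsim\big(\frac{L}{\mu(K+1)}+\frac{\delta^2}{\mu^2}\big)\log\frac1\varepsilon$;
2. $R\gtrsim\frac{\delta^2}{\mu^2m(1-\rho)}\log\frac1\varepsilon$, when $m\le\frac{\delta}{2\mu}$ and $\varepsilon\le m^{-4}$;
3. $R\gtrsim\frac{\delta^2}{\mu^2}\log^3\frac1\varepsilon$, when $W$ is the ring with weights $(\frac14,\frac12,\frac14)$ and $m\ge\frac\delta\mu\log\frac1\varepsilon$.

Part 1 includes $W=J$. Thus, in the worst case over datasets, a large ring is slower than a central server by at most a factor $\mathcal O(\ell^2)$. By part 3 this factor is attained when $\varepsilon\le1/q$.

Part 2 shows that the threshold in $\Lambda$ is real. Up to logarithms, a ring needs $q^3$ rounds at $m\approx q/2$, but only $q^2$ once $m>C_0q\ell$.

### C. Generalization to convex losses

**Theorem 3 (Convex losses).** Let Assumptions 1–3 hold, and let $0<\varepsilon,p\le\frac12$. In each case below there is a step size, independent of $\pi$, such that with probability at least $1-p$ local DGD has $P^R\le\varepsilon P^0$ after the stated number of rounds.

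(a) Suppose that $H_j=\nabla^2f_j(x^\star)$ exists and that, for some $\alpha\in(0,1]$ and all $j,x$,
$$\langle\nabla f_j(x),x-x^\star\rangle\ge\alpha\,(x-x^\star)^TH_j(x-x^\star).$$
Then, with $\ell$ as in Theorem 1(b),
$$R=\mathcal O\Big(\Big(\frac{L}{\alpha\mu(K+1)}+\frac{\Lambda(\ell)}{\alpha^2}\Big)\log\frac1\varepsilon\Big).$$

(b) With no further assumption,
$$R=\mathcal O\Big(\Big(\frac{L}{\mu(K+1)}+\Gamma q^4\Big[d\log(2q)+\log\frac{m\log(4/\varepsilon)}p\Big]^2\Big)\log\frac1\varepsilon\Big).$$

Part (a) covers averages of losses $\varphi(a^Tx-b)$ with consistent labels, $\varphi'(0)=0$ and $\alpha\le\varphi''\le1$. Neither part needs the condition $\delta<\mu$ of [1, Theorem 3]. That theorem, however, allows nonconvex losses under the Polyak–Łojasiewicz (PL) condition, and ours does not.

### D. The cost of gradient tracking

Let $m$ be even and $d=1$. Let half of the losses be $\frac12(x+1)^2$ and the others be zero, so that $L=\mu=\delta=\frac12$.

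**Theorem 4 (Local DGT).** Let $W$ satisfy Assumption 1 and $W\succeq I/3$, and let $D$ be the diameter of the graph. For every $K$ and every $0<\eta\le\min\{1,m/\tau\}$, local DGT on this problem satisfies
$$\mathbb E\,[P^R+P^{R+1}]\ge c\,(1-\rho)^2m^{-6}\qquad\text{for all }R\le D/4 .$$

The step-size range is much wider than the range $\eta\tau\mu\lesssim1$ analyzed in [1].

Consider a large torus of fixed dimension $k\ge1$, with $w_{ii}=\frac23$ and equal edge weights, and take $\varepsilon=m^{-11}$. To reach and keep this accuracy, local DGT needs $\Omega(m^{1/k})$ rounds. By Theorem 1(a), local DGD needs $\mathcal O(\log^3m)$.

## IV. Proof of the theorems

Stack the errors $x^i_{r,0}-x^\star$ into $X_r\in\mathbb R^m\otimes\mathbb R^d$. Network matrices act on the first factor and $d\times d$ matrices on the second. For matrices $B_j$, write
$$\bar B=\operatorname{avg}_jB_j,\qquad B_\pi=\operatorname{diag}(B_{\pi(1)},\dots,B_{\pi(m)}).$$
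Let $\mathcal L=I-W$ have orthonormal eigenvectors $\phi_k$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m\le1$, so that $\lambda_2=1-\rho$. Define
$$\mathcal E(X)=X^T\mathcal LX=\sum_{i<j}w_{ij}\|x_i-x_j\|^2 .$$

### A. Proof of Theorem 1

We view one round as a Laplacian plus a random potential, and show that the initial error has little weight on its slow eigenvectors. Lemma 1 controls the network, Lemma 2 removes $L$, and Lemma 3 removes the dimension. Lemma 4 combines them, and Lemma 5 handles the local updates.

**Lemma 1.** For every node $i$ and every $t>0$,
$$\sum_{k\ge2}\frac{\phi_k(i)^2}{\lambda_k+t}\le\sqrt{\frac{20\Gamma}t}.$$
Moreover, $1/(1-\rho)\le80\Gamma m^2$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $B_j\succeq0$ and $\bar B\succeq sI\succ0$. If $E_j=B_j-\bar B$ satisfies $\|E_j\|\le\beta$ for all $j$, then
$$\operatorname{avg}_jE_j\bar B^{-1}E_j\preceq\frac\beta s\bar B,\qquad \operatorname{avg}_jE_j\bar B^{-1/2}E_j\preceq\frac{3\beta}{\sqrt s}\bar B .$$

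*Proof.* See Appendix B. ∎

The second bound depends on $B_j\succeq0$. Using only $\|E_j\|\le\beta$ would lead to $q^4$ in place of $q^2$.

Let $\mathcal H_k$ be the linear span of the vector-valued functions of $\pi$ that depend on at most $k$ of the values $\pi(i)$. Write $\|F\|_{L^2}^2=\mathbb E\|F\|^2$.

**Lemma 3.** Let $Y_{ij}$ be symmetric matrices with $\sum_{i,j}Y_{ij}=0$, $\|Y_{ij}\|\le\kappa$ and $\|\frac1m\sum_{i,j}Y_{ij}^2\|\le\sigma^2$. Put $Z=\sum_iY_{i\pi(i)}$. If $F\in\mathcal H_{k-1}$, then $ZF\in\mathcal H_k$ and
$$\|ZF\|_{L^2}\le(6\sigma\sqrt k+16\kappa k)\,\|F\|_{L^2}.$$

*Proof.* See Appendix C. ∎

**Lemma 4 (Lifshitz tail).** Let $\ell\ge1$ be an integer and $0<s\le c_0/\Lambda(\ell)$. Suppose that $B_j\succeq0$, $\bar B\succeq sI$ and $\|B_j-\bar B\|\le8qs$. Let
$$\mathcal A=\mathcal L+GB_\pi G,$$
where either $G=I$, or $G=W^{1/2}$ and all $B_j\preceq I$. Let $\Pi$ be the spectral projector of $\mathcal A$ onto $[0,s/4]$. Then for every deterministic $X$,
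$$\mathbb E\|\Pi X\|^2\le33q\,4^{-\ell}\|X\|^2 .$$

*Proof.* Put $\beta=8qs$ and $E_j=B_j-\bar B$.

*Step 1: normalization.* The mean $\bar{\mathcal A}=\mathcal L+G^2\bar B$ is built from commuting matrices. Its eigenvalues are $\lambda_k+t$ or $\lambda_k+(1-\lambda_k)t$, according to the choice of $G$, where $t$ is an eigenvalue of $\bar B$. In both cases,
$$\bar{\mathcal A}\succeq sI,\qquad G\bar{\mathcal A}^{-1}G\preceq(\mathcal L+\bar B)^{-1}.$$
Define the $md\times d$ matrices
$$a_i=\bar{\mathcal A}^{-1/2}(Ge_i\otimes I),\qquad u=\bar{\mathcal A}^{-1/2}(\tfrac1m\mathbf 1\otimes I),\qquad v_i=a_i-u .$$
Then
$$Z:=\bar{\mathcal A}^{-1/2}(\mathcal A-\bar{\mathcal A})\bar{\mathcal A}^{-1/2}=\sum_ia_iE_{\pi(i)}a_i^T .$$
Expanding in the basis $\phi_k$ and using Lemma 1 gives
$$u^Tv_i=0,\qquad u^Tu=\tfrac1m\bar B^{-1},\qquad v_i^Tv_i\preceq\sqrt{20\Gamma}\,\bar B^{-1/2},$$
$$\sum_ia_i\bar Ba_i^T\preceq I,\qquad\sum_iv_iv_i^T\preceq\frac I{1-\rho}.$$
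Let $\theta=\sqrt{20\Gamma}\,\beta/\sqrt s$, so that $\theta\le36\sqrt{c_0}/\ell$. The bound on $v_i^Tv_i$ and Lemma 2 yield
$$\beta\|v_i\|^2\le\theta,\qquad\operatorname{avg}_jE_jv_i^Tv_iE_j\preceq3\theta\bar B.\tag{4}$$

*Step 2: $Z$ is small on vectors of low degree.* Take $C_0=16000$.

If $m>C_0q\ell$, use $Y_{ij}=a_iE_ja_i^T$. We have $a_i^Ta_i=v_i^Tv_i+\bar B^{-1}/m$. By (4) and the first bound of Lemma 2, Lemma 3 applies with
$$\kappa=\theta+8q/m,\qquad\sigma^2=3\theta+8q/m .$$

If $m\le C_0q\ell$, use instead
$$Y_{ij}=a_iE_ja_i^T-uE_ju^T=a_iE_jv_i^T+v_iE_ju^T .$$
This gives the same $Z$, since $\sum_jE_j=0$. Because $u^Tv_i=0$,
$$Y_{ij}^2=Y_{ij}Y_{ij}^T=a_iE_jv_i^Tv_iE_ja_i^T+v_iE_ju^TuE_jv_i^T .$$
Put $\omega^2=\beta^2/(ms(1-\rho))$, so that $\omega\le8\sqrt{c_0}/\ell$. Then $\|v_iE_ju^T\|\le\omega$, and Lemma 3 applies with
$$\kappa=\theta+2\omega,\qquad\sigma^2=3\theta+\omega^2 .$$

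Fix $c_0\le\frac12$ so small that $\kappa,\sigma^2\le10^{-3}/\ell$ in both cases. We obtain
$$\|ZF\|_{L^2}\le\tfrac14\|F\|_{L^2}\qquad(F\in\mathcal H_{\ell-1}).\tag{5}$$
Separating real and imaginary parts extends (5) to complex $F$.

*Step 3: from low degree to the spectrum.* For complex $|z|\le s/2$, the deterministic matrix $U_z=\bar{\mathcal A}(\bar{\mathcal A}-z)^{-1}$ has norm at most $2$. Define the analytic function
$$F(z)=\big[(\bar{\mathcal A}-\mathcal A)(\bar{\mathcal A}-z)^{-1}\big]^\ell X=\bar{\mathcal A}^{1/2}(-ZU_z)^\ell\bar{\mathcal A}^{-1/2}X .$$
For every placement, $\|\Pi\bar{\mathcal A}^{1/2}\|^2=\|\Pi\bar{\mathcal A}\Pi\|\le s/4+\beta$. Each factor $Z$ raises the degree by at most one, so $\ell$ applications of (5) give
$$\mathbb E\|\Pi F(z)\|^2\le(\tfrac14+8q)\,4^{-\ell}\|X\|^2.\tag{6}$$

Suppose that $\mathcal A\psi=\lambda\psi$ with $0\le\lambda\le s/4$. Then $\psi^T(\bar{\mathcal A}-\mathcal A)=\psi^T(\bar{\mathcal A}-\lambda)$, and hence $\psi^TF(\lambda)=\psi^TX$. Cauchy's formula, applied to each such eigenvector, gives
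$$\Pi X=\frac1{2\pi\mathrm i}\oint_{|z|=s/2}(z-\mathcal A\Pi)^{-1}\,\Pi F(z)\,dz .$$
The resolvent here has norm at most $4/s$. Thus $\|\Pi X\|$ is at most twice the mean of $\|\Pi F(z)\|$ over the circle. Jensen's inequality and (6) finish the proof. ∎

Let $M_j=(I-\eta H_j)^\tau$ and $T=\eta\tau$. If $\eta\|H_j\|\le1$ for all $j$, then $0\preceq M_j\preceq I$. Since $X_{r+1}=WM_\pi X_r$ and $W^{1/2}X_0=X_0$,
$$X_R=W^{1/2}S^RX_0,\qquad S:=W^{1/2}M_\pi W^{1/2},\qquad0\preceq S\preceq I.\tag{7}$$

**Lemma 5.** Let $\eta\le1/(L+\delta)$, $T\mu\le1$ and $T\delta^2\le\mu/2$. Then $B_j=I-M_j$ satisfies $\bar B\succeq\frac{T\mu}4I$ and $\|B_j-\bar B\|\le2T\delta$.

*Proof.* See Appendix D. ∎

*Proof of part (a).* We have $T\mu\le c_0/\Lambda(\ell)\le1/(2q^2)$, so Lemma 5 applies. Use Lemma 4 with $B_j=I-M_j$, $s=T\mu/4$ and $G=W^{1/2}$. Then $\mathcal A=I-S$, and (7) gives
$$\mathbb EP^R\le\big(33q\,4^{-\ell}+e^{-T\mu R/8}\big)P^0 .$$
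The first term is at most $\varepsilon/2$. Also,
$$\frac1{T\mu}=\max\Big\{\frac{L+\delta}{\mu\tau},\frac{\Lambda(\ell)}{c_0}\Big\}\lesssim\frac L{\mu\tau}+\Lambda(\ell).$$
This proves (a).

*Proof of part (b).* Let $T_0=c_0/(\mu\Lambda(\ell))$. Use Lemma 4 with $B_j=T_0H_j$, $s=T_0\mu$ and $G=I$. Summing over an orthonormal basis gives $\Pr(\Pi\ne0)\le\mathbb E\operatorname{tr}\Pi\le p$. So, with probability at least $1-p$,
$$\mathcal L+tH_\pi\succeq\frac{t\mu}4I\qquad\text{for all }0<t\le T_0.\tag{8}$$
The case $t<T_0$ follows from $t=T_0$ because $\mathcal L\succeq0$.

Take $t=\min\{T,T_0\}$, so that $M_\pi\preceq(I+tH_\pi)^{-1}$. Using $\frac{1-a}{1+b}\le\frac1{1+a+b}$ for $a,b\ge0$, we get
$$\|S\|\le\max_{\|X\|=1}\frac{1-\mathcal E(X)}{1+tX^TH_\pi X}\le\frac1{1+t\mu/4}\le e^{-t\mu/8}.$$
Now (7) proves (b). ∎

### B. Proof of Theorem 2

Any matrices $H_j\succeq0$ and any $x^\star$ in the range of $H$ arise from regression data. Adding zero columns makes $d>mn$ if desired. We use a direct sum of at most four blocks, each with $\|x^\star\|=1$. The blocks evolve separately, so each must reach expected error at most $4\varepsilon$.

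*Two common coordinates.* Give all agents one coordinate of curvature $L$ and one of curvature $\mu$. The first forces $\eta<2/L$. The second then has squared error at least $e^{-8\mu\tau R/L}$, which gives the first term of part 1.

The remaining blocks have $\|H_j\|\le L/2$, so (7) applies to them. Within a block, put $\chi=\mathbf 1\otimes x^\star/\sqrt m$. Cauchy–Schwarz gives
$$\sqrt{P^R}\ge\chi^TS^R\chi.\tag{9}$$

*Part 1.* We use the classical example of two nearly parallel lines. Give half of the agents each of the rows $\sqrt\mu\,(\delta/\mu,\pm1)$, and let $x^\star=e_2$. Then $H=\operatorname{diag}(\delta^2/\mu,\mu)$ and $\|H_j-H\|=\delta$.

The matrix $I-M_j$ is at most the projector onto row $j$. Hence $\chi^T(I-S)\chi\le\mu^2/\delta^2$. By (9) and Jensen's inequality, $\sqrt{P^R}\ge(1-\mu^2/\delta^2)^R$ for every placement.

*Part 2.* Include this block when $m\le\delta/(2\mu)$. In $\mathbb R^m$, take the rows $a_j=\sqrt{m\mu}\,(e_j+t\mathbf 1)$, with $t\ge0$ chosen so that $\|a_j\|^2=\delta^2/(2m\mu)$. Let $x^\star=e_1$. Then $H=\mu(I+t\mathbf 1\mathbf 1^T)^2\succeq\mu I$. Since the rows have equal norms,
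$$\|H_j-H_k\|=\tfrac12\|a_j-a_k\|\,\|a_j+a_k\|\le\delta .$$
Furthermore,
$$(1+tm)^2=\frac{\delta^2}{2m\mu^2}-(m-1)\ge\frac{\delta^2}{4m\mu^2}.$$

After permuting coordinates, a random placement becomes the identity placement with $x^\star=e_k$ for a uniform $k$. Work with the identity placement, and define $Y=(y_i)$ by
$$y_i=\phi_2-\frac{\phi_2(i)}{1+tm}\mathbf 1 .$$
Then $a_i^Ty_i=0$, so $M_\pi Y=Y$. Also $\|Y\|^2\ge m$ and $\mathcal E(Y)=m(1-\rho)/(1+tm)^2$.

The matrices $S$ and $M_\pi^{1/2}WM_\pi^{1/2}$ have the same eigenvalues. So $S$ has a unit eigenvector $\psi$ with eigenvalue at least $1-\gamma$, where
$$\gamma=\frac{4m\mu^2(1-\rho)}{\delta^2}\le\frac{1-\rho}2 .$$
Since $I-S\succeq\mathcal L$, we have $\mathcal E(\psi)\le\gamma$, and therefore $\|J\psi\|^2\ge\frac12$. Averaging (9) over $k$ gives
$$\mathbb E\sqrt{P^R}\ge\frac{(1-\gamma)^R}{2m}.$$
Thus $4\varepsilon\ge e^{-4\gamma R}/(4m^2)$. Part 2 follows from $m^2\le\varepsilon^{-1/2}$.

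*Part 3.* Include this scalar block when $m\ge\delta/\mu$. Give a fraction $p_0=\lceil m\mu/\delta\rceil/m$ of the agents curvature $\mu/p_0\le\delta$, and the others curvature zero. Note that $p_0\le2\mu/\delta\le\frac14$. Let $x^\star=-1$, so that $X_0=\mathbf 1$.

Put $k=\lfloor\frac\delta{32\mu}\log\frac1\varepsilon\rfloor\ge1$, and label a given node $0$. The $2k-1\le m/2$ nodes with $|i|<k$ all have zero curvature with probability at least
$$(1-2p_0)^{2k}\ge e^{-16k\mu/\delta}\ge\sqrt\varepsilon .$$
On that event, let $g(i)=\cos(\pi i/2k)$ for $|i|<k$ and $g(i)=0$ elsewhere. Entrywise,
$$WM_\pi g=Wg\ge\cos^2(\pi/4k)\,g\ge e^{-1/k^2}g .$$
The entries of $WM_\pi$ are nonnegative and $X_0\ge g$, so $X_R(0)\ge e^{-R/k^2}$. Averaging over nodes gives $4\varepsilon\ge\sqrt\varepsilon\,e^{-2R/k^2}$. Hence $R\gtrsim k^2\log(1/\varepsilon)$. ∎

### C. Proof of Theorem 3

Translate so that $x^\star=0$, and let $r_1=\sqrt{P^0}$. Put $\psi_j(x)=\langle\nabla f_j(x),x\rangle\ge0$ and $\bar\psi=\operatorname{avg}_j\psi_j$, so that $\bar\psi(x)\ge\mu\|x\|^2$. The next lemma reduces convergence to a nonlinear form of (8).

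**Lemma 6.** Let $T_1,\nu>0$ and $\zeta\ge0$. Suppose that
$$\sum_i\psi_{\pi(i)}(x_i)+\frac{\mathcal E(X)}{T_1}\ge\nu\big(\|X\|^2-m\zeta\big)\tag{10}$$
whenever all $\|x_i\|\le r_1$. If $T=\eta\tau=\min\big\{\frac\tau{L+\delta},\frac{T_1}2,\frac\nu{2\delta^2}\big\}$, then
$$P^R\le(1+T\nu/2)^{-R}P^0+2\zeta .$$

*Proof.* See Appendix E. ∎

*Proof of part (a).* The Hessians satisfy $H_j\succeq0$, $H\succeq\mu I$ and $\|H_j-H\|\le\delta$. So (8) holds with probability at least $1-p$. It implies (10) with $T_1=T_0/\alpha$, $\nu=\alpha\mu/4$ and $\zeta=0$. Apply Lemma 6.

*Proof of part (b).* Let $g_j=\psi_j-\bar\psi$. Assumption 3 and $\psi_j\ge0$ give
$$|g_j(x)|\le\delta\|x\|^2,\qquad|g_j(x)-g_j(y)|\le\delta(\|x\|+\|y\|)\|x-y\|,\tag{11}$$
$$\operatorname{avg}_jg_j(x)^2=\operatorname{avg}_jg_j(x)\psi_j(x)\le q\,\bar\psi(x)^2 .$$

Let $r_0=r_1\sqrt{\varepsilon/8}$. Cover the annulus $r_0\le\|x\|\le r_1$ by compact subsets, called cells, such that any $x,y$ in one cell satisfy $\|x-y\|\le\|x\|/(12q)$. A volume argument on dyadic shells shows that $N\le(Cq)^d\log(4/\varepsilon)$ cells suffice. In each cell choose a point that minimizes $\bar\psi$.

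Put $\ell=\lceil\log_4(mN/p)\rceil$ and $t=\lceil C_1\Gamma q^2\ell^2\rceil$, where $C_1$ is a large absolute constant. Define
$$Z_k(x)=\sum_i(W^t)_{ki}\,g_{\pi(i)}(x)=\sum_i(W^t-J)_{ki}\,g_{\pi(i)}(x).$$
By Lemma 1 and $(1-\lambda)^t\le(1+t\lambda)^{-1}$, the diagonal entries of $W^t-J$ are at most $\vartheta=\sqrt{20\Gamma/t}$. Since $0\preceq W^t-J\preceq I$, the same number bounds the absolute value of every entry and the squared norm of every row.

For fixed $k$ and $y$, Lemma 3 therefore applies to the scalar $Z_k(y)$, with $\kappa=\vartheta q\bar\psi(y)$ and $\sigma^2=\vartheta q\bar\psi(y)^2$. Applying it $\ell$ times, starting from $F=1$, gives $\mathbb EZ_k(y)^{2\ell}\le(\bar\psi(y)/8)^{2\ell}$.

By Markov's inequality and a union bound, with probability at least $1-p$ we have $|Z_k(y)|\le\bar\psi(y)/4$ for all $k$ and all chosen points $y$. By (11) and the choice of those points, $|Z_k(x)|\le\bar\psi(x)/2$ throughout the annulus. Also $\bar\psi+Z_k\ge0$ everywhere, since it is an average of the $\psi_j$. Hence
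$$\bar\psi(x)+Z_k(x)\ge\tfrac\mu2(\|x\|^2-r_0^2)\qquad(\|x\|\le r_1).$$

The columns of $W^t$ sum to one, and $I-W^t\preceq t\mathcal L$. So (11) and Cauchy–Schwarz give
$$\begin{aligned}
\sum_i\psi_{\pi(i)}(x_i)&\ge\sum_k\big(\bar\psi(x_k)+Z_k(x_k)\big)-\delta\sum_{k,i}(W^t)_{ki}(\|x_i\|+\|x_k\|)\|x_i-x_k\|\\
&\ge\tfrac\mu2(\|X\|^2-mr_0^2)-2\delta\|X\|\sqrt{2t\,\mathcal E(X)}\\
&\ge\tfrac\mu4(\|X\|^2-2mr_0^2)-8tq^2\mu\,\mathcal E(X).
\end{aligned}$$
This is (10) with $\nu=\mu/4$, $T_1=1/(8tq^2\mu)$ and $\zeta=\varepsilon P^0/4$. Lemma 6 completes the proof. ∎

### D. Proof of Theorem 4

We show that, if DGT has converged, the total flow it has sent across a cut is determined by data far from that cut. This cannot happen before those data have reached the cut.

Let $h\in\{0,1\}^m$ list the curvatures at the nodes, and put $\xi=\mathbf 1-2h$. Let $T=\eta\tau$ and $\gamma=1-(1-\eta)^\tau$, so that
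$$\frac T{1+T}\le1-e^{-T}\le\gamma\le\min\{1,T\}.$$
Let $Q$ be diagonal, with entry $T$ where $h_i=0$ and entry $\gamma$ where $h_i=1$. Eliminating the local steps gives $X_0=\mathbf 1$, $Y_0=h$ and
$$X_{r+1}=W(X_r-QY_r),\qquad Y_{r+1}=W\big(Y_r+H_\pi(X_{r+1}-X_r)\big).\tag{12}$$
The case $R=0$ is trivial, so assume $1\le R\le D/4$.

*Small steps.* Suppose that $T\le1/(3m^2)$. The vector $N_r=Y_r-H_\pi X_r$ satisfies $N_0=0$ and
$$N_{r+1}=WN_r-\mathcal LH_\pi X_{r+1}.$$
As long as all entries of $X_0,\dots,X_r$ lie in $[\frac12,\frac32]$, this gives $\|Y_r\|_\infty\le\frac32(r+1)$. By induction, $\|X_r-\mathbf 1\|_\infty\le\frac32Tr^2\le\frac12$ for $r\le m$. Thus $P^R\ge\frac14$. From now on, assume $1/(3m^2)\le T\le m$.

*A conservation law.* Put
$$U=\sum_{r<R}X_r,\qquad U'=\sum_{r<R}Y_r,\qquad\Delta=\|X_R\|+\|X_{R+1}\|.$$
Summing (12) gives
$$\mathcal LU=\mathbf 1-X_R-WQU',\qquad\mathcal L(U'-h)=WH_\pi X_R-Y_R .$$
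Since $QY_R=X_R-W^{-1}X_{R+1}$, we have $\|Y_R\|\le3\Delta/\gamma$. Hence $U'=h+t\mathbf 1+e$ for a scalar $t$ and a vector $e$ with $\|e\|\le4\Delta/(\gamma(1-\rho))$. Substitution yields
$$\mathcal LU=b\mathbf 1+aW\xi-v,\qquad\|v\|\le\frac{5(1+T)\Delta}{1-\rho},\tag{13}$$
where $v=X_R+WQe$, $\ b+a=1-Tt$ and $b-a=1-\gamma-\gamma t$.

Eliminating $t$ gives $|a-a_0|\le|b|$, where
$$a_0=\frac{1-(1+T)(1-\gamma)}{\gamma+T}\ge\frac{1-(1+T)e^{-T}}{2T}\ge\frac T{4(1+T)^2}.$$
The number $a_0$ does not depend on the placement. Summing the entries of (13) gives $\sqrt m\,|b|\le\|v\|$. Therefore
$$\|\mathcal LU-a_0W\xi\|\le\frac{15(1+T)\Delta}{1-\rho}.\tag{14}$$

*Locality.* By induction in (12), $X_r(i)$ and $Y_r(i)$ depend only on the data within distance $2r$ of $i$.

Take nodes $i,i'$ at distance $D$. Let $\chi$ be the indicator of the ball of radius $\lfloor D/2\rfloor$ around $i$. The number $\chi^T\mathcal LU$ involves $U$ only at the endpoints of edges leaving this ball. These endpoints are at distance at least $D/2-1>2(R-1)$ from both $i$ and $i'$. So exchanging the losses at $i$ and $i'$ leaves $\chi^T\mathcal LU$ unchanged.

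If $h_i\ne h_{i'}$, the exchange changes $\chi^TW\xi$ by $\pm2$. Applying (14) to both placements, with errors $\Delta$ and $\tilde\Delta$, gives
$$\Delta+\tilde\Delta\ge\frac{2a_0(1-\rho)}{15(1+T)\sqrt m}\gtrsim(1-\rho)\,m^{-5/2}.$$
The event $h_i\ne h_{i'}$ has probability at least $\frac12$, and the exchange maps it bijectively to itself. Hence $\mathbb E\Delta\gtrsim(1-\rho)m^{-5/2}$. The theorem follows from $\Delta^2\le2m(P^R+P^{R+1})$. ∎

## V. Conclusions

For interpolating linear regression with randomly placed data, we determined the communication complexity of local DGD on regular networks. The bounds match up to logarithms outside a logarithmic window around $m=\delta/\mu$. Above that window, heterogeneity alone limits the gain from local updates, and a ring is within logarithmic factors of a central server. Gradient tracking loses this property because its conservation law ties distant agents together.

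Three questions remain open. Theorem 3(b) depends polynomially on the dimension, and we have no matching lower bound for it. Nonconvex PL losses are not covered. Our lower bounds concern constant-step local DGD and DGT, so accelerated methods may achieve a smaller power of $\delta/\mu$.

## Appendix

### A. Proof of Lemma 1

We first show that every $u\in\mathbb R^m$ with $u\perp\mathbf 1$ satisfies
$$u_i^4\le80\Gamma\,\|u\|^2\,\mathcal E(u).\tag{15}$$
Scale so that $u_i=1$. The set $\Omega=\{j:u_j\ge\frac12\}$ is a proper subset of the nodes, and $|\Omega|\le4\|u\|^2$.

If $|\Omega|\le d_{\min}/2$, then $i$ has at least $d_{\min}/2$ neighbors outside $\Omega$. So $\mathcal E(u)\ge1/(8\Gamma)$, and (15) follows from $\|u\|\ge1$.

Otherwise, take a shortest path $i=i_0,\dots,i_k$ to the complement of $\Omega$. All neighbors of $i_0,\dots,i_{k-2}$ lie in $\Omega$, and no node is adjacent to more than three nodes of a shortest path. Thus $(k-1)d_{\min}\le3|\Omega|$, which gives $k\le5|\Omega|/d_{\min}$. Cauchy–Schwarz along the path gives
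$$\mathcal E(u)\ge\frac{w_{\min}}{4k}\ge\frac1{80\Gamma\|u\|^2}.$$
This proves (15).

Let $g$ be the sum in the lemma, and take $u=\sum_{k\ge2}\phi_k(i)\phi_k/(\lambda_k+t)$. Then $u_i=g=\mathcal E(u)+t\|u\|^2$, so $\|u\|^2\mathcal E(u)\le g^2/(4t)$. Now (15) gives $g^2\le20\Gamma/t$.

For the last claim, apply (15) to $\phi_2$ at a node where $\phi_2(i)^2\ge1/m$. ∎

### B. Proof of Lemma 2

For $Q\succeq0$, let $\kappa_Q=\max_j\|Q^{1/2}B_jQ^{1/2}\|$. Then $B_jQB_j\preceq\kappa_QB_j$, so
$$\operatorname{avg}_jE_jQE_j=\operatorname{avg}_jB_jQB_j-\bar BQ\bar B\preceq\kappa_Q\bar B-\bar BQ\bar B.\tag{16}$$
For $Q=\bar B^{-1}$, the bound $B_j\preceq\bar B+\beta I$ gives $\kappa_Q\le1+\beta/s$. This proves the first claim.

For the second, we may assume $\beta>0$. Write $\bar B^{-1/2}=Q_1+Q_2$, where $Q_1$ is the part on eigenvalues of $\bar B$ above $\beta^2/s$. Then $\|Q_1\|\le\sqrt s/\beta$, so
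$$\operatorname{avg}_jE_jQ_1E_j\preceq\beta\sqrt s\,I\preceq\frac\beta{\sqrt s}\bar B .$$
Either $Q_2=0$, or
$$\kappa_{Q_2}\le\max_{s\le t\le\beta^2/s}\frac{t+\beta}{\sqrt t}\le\frac{2\beta}{\sqrt s}.$$
Apply (16) to $Q_2$ and add the two bounds. ∎

### C. Proof of Lemma 3

The inclusion $ZF\in\mathcal H_k$ is immediate. For $a<b$, let $F^{ab}(\pi)=F(\pi\circ(a\,b))$ and $\partial_{ab}F=F-F^{ab}$. The operator $\mathcal N=\frac1m\sum_{a<b}\partial_{ab}$ is self-adjoint on $L^2$.

The sum defining $\mathcal N$ is unchanged if the transpositions act on the values of $\pi$ instead of its arguments. Hence $\mathcal N$ preserves the functions of $(\pi(i))_{i\in\Omega}$, for any set $\Omega$. If $|\Omega|\le k$, at most $km$ transpositions of values change this tuple. So on these functions $\mathcal N$ has supremum-norm bound $2k$, and its eigenvalues are at most $2k$. It follows that $\mathcal H_k$ is spanned by eigenvectors with eigenvalue at most $2k$. For $F\in\mathcal H_k$ with $\|F\|_{L^2}=1$, we conclude that
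$$\frac1m\sum_{a<b}\mathbb E\|\partial_{ab}F\|^2=2\,\mathbb E\,F^T\mathcal NF\le4k.\tag{17}$$

Take any array of symmetric matrices $U_{ij}$, and put $\Sigma=\sum_iU_{i\pi(i)}$ and $Q_U=\sum_iU_{i\pi(i)}^2$. We have
$$\partial_{ab}\Sigma=U_{a\pi(a)}+U_{b\pi(b)}-U_{a\pi(b)}-U_{b\pi(a)} .$$
The square of a sum of four symmetric matrices is at most four times the sum of their squares. Summing over pairs therefore gives
$$\mathcal N\Sigma=\Sigma-\mathbb E\Sigma,\qquad\frac1m\sum_{a<b}(\partial_{ab}\Sigma)^2\preceq4(Q_U+\mathbb EQ_U).$$
The scalar $(F^{ab})^T(\partial_{ab}\Sigma)F$ changes sign under $\pi\mapsto\pi\circ(a\,b)$, so its mean is zero. By Cauchy–Schwarz and (17),
$$\big|\mathbb EF^T(\Sigma-\mathbb E\Sigma)F\big|=\Big|\frac1m\sum_{a<b}\mathbb E(\partial_{ab}F)^T(\partial_{ab}\Sigma)F\Big|\le4\sqrt{k\,\mathbb EF^T(Q_U+\mathbb EQ_U)F}.\tag{18}$$

Let $y=\mathbb EF^T(Q_Y+\mathbb EQ_Y)F$. Apply (18) to $U_{ij}=Y_{ij}^2$, using $Y_{ij}^4\preceq\kappa^2Y_{ij}^2$. This gives $y\le2\sigma^2+4\kappa\sqrt{ky}$, and hence $\sqrt y\le\sqrt2\,\sigma+4\kappa\sqrt k$.

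Next, apply (18) to $U_{ij}=Y_{ij}$ to get
$$|\mathbb EF^TZF|\le6\sigma\sqrt k+16\kappa k .$$
This bounds the norm of the self-adjoint compression of $Z$ to $\mathcal H_k$. On $\mathcal H_{k-1}$, that compression coincides with multiplication by $Z$. ∎

### D. Proof of Lemma 5

The matrices $N_j=I-\eta H_j$ and $N=I-\eta H$ lie between $0$ and $I$. The identity
$$N_j^k-N^k=\sum_{a<k}N^a(N_j-N)N_j^{k-1-a}$$
gives $\|N_j^k-N^k\|\le k\eta\delta$. Therefore $\|B_j-\bar B\|\le2T\delta$.

Take $k=\tau$, and replace $N_j^{\tau-1-a}$ by $N^{\tau-1-a}$ in the identity. The resulting sum averages to zero over $j$. The replacement changes it by at most $\eta^2\delta^2\sum_{a<\tau}a\le T^2\delta^2/2$ in norm. Thus
$$\bar B\succeq\Big(1-e^{-T\mu}-\frac{T^2\delta^2}2\Big)I\succeq\frac{T\mu}4I .\qquad∎$$

### E. Proof of Lemma 6

Each $f_j$ is convex and $(L+\delta)$-smooth, so cocoercivity gives
$$\|x-\eta\nabla f_j(x)\|^2\le\|x\|^2-\eta\psi_j(x).\tag{19}$$
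In particular, all iterates remain in the ball of radius $r_1$.

Let $X_{r,k}$ be the stacked iterates within round $r$, and put $\Sigma=\sum_{k<\tau}\|X_{r,k}\|^2$. The map $x\mapsto x-\eta\nabla f(x)$ is nonexpansive, so applying it at every node does not increase $\mathcal E$. An actual local step differs from this map by at most $\eta\delta\|X_{r,k}\|$. Since $\sqrt{\mathcal E}$ is a seminorm bounded by $\|\cdot\|$,
$$\mathcal E(X_{r,k})\le2\mathcal E(X_{r,0})+2\eta T\delta^2\Sigma .$$
Sum (19) over nodes and local steps, and use (10). The conditions $2T\le T_1$ and $T\delta^2\le\nu/2$ give
$$\|X_{r,\tau}\|^2\le\|X_{r,0}\|^2+\mathcal E(X_{r,0})-\frac{\eta\nu}2\Sigma+T\nu m\zeta .$$

By (19), $\Sigma\ge\tau\|X_{r,\tau}\|^2$. Set $X_{-1,\tau}=X_0$, so that $X_{r,0}=WX_{r-1,\tau}$ for all $r\ge0$. Since $W^2(2I-W)\preceq I$, we have
$$\|X_{r,0}\|^2+\mathcal E(X_{r,0})\le\|X_{r-1,\tau}\|^2 .$$
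Therefore
$$(1+T\nu/2)\,\|X_{r,\tau}\|^2\le\|X_{r-1,\tau}\|^2+T\nu m\zeta .$$
Iterating, and using $mP^R\le\|X_{R-1,\tau}\|^2$, proves the lemma. ∎
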